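# ON THE LIMIT OF THE LARGEST EIGENVALUE OF A SAMPLE COVARIANCE MATRIX WITH INDEPENDENT MATRIX-VALUED ENTRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Yin–Bai–Krishnaiah theorem is extended to $p\times n$ arrays $W$, $p=O(n)$, whose entries are independent centered random $d_n\times d_n$ matrices. These blocks may have different laws and arbitrary internal dependence. Suppose that the row and column variances are $O(n)$ and that, above a level $R_n\ge1$, the norms of the blocks are dominated by iid variables with a finite fourth moment. If $R_n^2\log(nd_n)=o(n)$, then the largest eigenvalue of $WW^*/n$ is almost surely within $o(1)$ of an explicit quantity determined by second moments. For $R_n=1$ this allows every block size $e^{o(n)}$. When $d_n\to\infty$ and $p/n\to y\in(0,\infty)$, the growth condition cannot be weakened.

**Keywords:** Largest eigenvalue, sample covariance matrix, block random matrices, fourth moment, polynomial method.

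## 1. INTRODUCTION

Let $W$ be a $p\times n$ matrix of iid variables with mean zero and variance one, and let $p/n\to y$. Geman (1980) proved $\lambda_{\max}(WW^*/n)\to(1+\sqrt y)^2$ a.s. under a growth condition on all moments. Yin, Bai and Krishnaiah (1984) needed only the fourth moment. Bai, Silverstein and Yin (1988) showed that it is necessary, and Silverstein (1989) settled convergence in probability. What can still be relaxed is the structure of $W$. For instance, Chafaï and Tikhomirov (2018) allow dependence within independent isotropic columns whose length is comparable with their number.

We take the entries $w_{ij}$ to be independent centered random $d\times d$ matrices. Put $D=(p+n)d$ and

$$H=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad \sigma(W)=\|EH^2\|^{1/2},\qquad L(W)=\inf_{Z>0}\|Z^{-1}+E\,HZH\|,\tag{1.1}$$

where $Z$ runs over positive definite $D\times D$ matrices. By Lehner (1999), $L(W)$ is the value that free probability predicts for $\|W\|$.

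This prediction is known for a *fixed* number of scalar random matrices with deterministic matrix coefficients. Haagerup and Thorbjørnsen (2005) treated Gaussian matrices, and Anderson (2013) treated Wigner matrices with four moments, both for fixed $d$. Chen, Garza-Vargas and van Handel (2024) reached $d=e^{o(n)}$ for the classical ensembles. A general block, however, has of order $d^2$ random coordinates.

For entries bounded by $R$, Bandeira and van Handel (2016) and Latała, van Handel and Youssef (2018) obtained scalar upper bounds with remainder $R\sqrt{\log D}$. Bandeira and Ding (2021) extended these to scalar multiples of iid contractions. The leading terms of these bounds can exceed $L(W)$ by a constant factor. The exact leading term appears in the general inequalities of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024); see also Bandeira et al. (2026). The inequality of Brailovskaya and van Handel requires $R(\log D)^2=o(\sigma)$ and a small covariance parameter. For bounded blocks with $\sigma\asymp\sqrt n$, the first requirement alone means $\log d=o(n^{1/4})$.

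We consider arrays $W_n$, with $p=O(n)$ and block size $d_n$, under the following conditions.

* **(C1)** The blocks are centered and $\sigma(W_n)=O(\sqrt n)$.
* **(C2)** There are numbers $R_n\ge1$ and an infinite array of iid variables $F_{ij}\ge0$, with $EF_{11}^4<\infty$, such that for each $n$ the pairs $(w_{ij},F_{ij})$ are independent and $\|w_{ij}\|\le\max(R_n,F_{ij})$.
* **(C3)** $R_n^2\log(nd_n)=o(n)$.

The law of $w_{ij}$ may depend on $i$, $j$ and $n$. We prove in Theorem 4.2 that

$$\lambda_{\max}(W_nW_n^*/n)-L(W_n)^2/n\longrightarrow0\quad\text{a.s.}$$

The theorem of Yin, Bai and Krishnaiah is the iid case with $d_n=R_n=1$ and $F_{ij}=|w_{ij}|$. Theorem 4.3 shows that (C3) is sharp when $d_n\to\infty$ and $p/n\to y\in(0,\infty)$. The main ingredient is Theorem 4.1: for blocks bounded by $R$, and for any $p,n,d$, we have $E\|W\|=(1+o(1))L(W)$ whenever $R\sqrt{\log D}=o(\sigma)$.

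The proof builds on the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024), and on the bootstrapping of a qualitative limit theorem used by Chen, Garza-Vargas and van Handel (2024). That method needs a parameter on which the moments depend polynomially, and an inhomogeneous matrix has none. We create two such parameters by replacing each row and column with a negative binomial number of copies. The original matrix is then recovered by extrapolating to a negative value of the dispersion parameter.

## 2. PRELIMINARIES

Throughout, $W$ has independent, centered, square integrable complex blocks, and $N=p+n$. The blocks $H_{ij}$ of $H$ are indexed by the disjoint union $V$ of the row and column indices. We write $\eta(Z)=E\,HZH$. The constants $C,c>0$ are absolute unless otherwise stated.

Write $H=\sum_lA_l\xi_l$ with self-adjoint matrices $A_l$ and finitely many real orthonormal random variables $\xi_l$. Let $\ell_l$ be the creation operators on the full Fock space, and put $T=\sum_lA_l\otimes(\ell_l+\ell_l^*)$. We use four published results.

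**(A)** (Lehner 1999, Corollary 1.5.) $\|T\|=L(W)$.

**(B)** (Brailovskaya and van Handel 2024, Section 2.3.2.) Let $\|w_{ij}\|\le R$, $v=R\sqrt{2d}$ and $t\ge0$. With probability at least $1-2De^{-t}$,

$$\|W\|\le L(W)+C\{v^{1/2}\sigma^{1/2}(\log D)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\}.$$

Here $v$ bounds their parameters $\sigma_*(H)\le\|\mathrm{Cov}(H)\|^{1/2}$, because the independent summands of $H$ have disjoint supports and Hilbert–Schmidt norm at most $v$.

**(C)** (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13.) If $d=1$ and the entries are real and bounded by $1$, then $\|W\|\le C(\sigma+\sqrt{\log N})$ with probability at least $1-N^{-3}$.

**(D)** (Talagrand 1995.) Let $f$ be a function of independent variables $\omega_e$. Suppose that $f(\omega)-f(\omega')\le\sum_e\alpha_e(\omega)1\{\omega_e\ne\omega'_e\}$, where $\alpha_e\ge0$ and $\sum_e\alpha_e^2\le\beta^2$. Then $P(|f-\operatorname{Med}f|\ge t)\le4e^{-t^2/(4\beta^2)}$. Also, if $\varepsilon$ is a vector of independent signs and $P(\varepsilon\in\mathcal A)\ge1/2$, then $E\exp(\operatorname{dist}(\varepsilon,\operatorname{conv}\mathcal A)^2/16)\le2$.

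If $\|w_{ij}\|\le R$, apply (D) to $\|W\|$ with $\alpha_{ij}=2R\|x_i\|\|x'_j\|$, where $x,x'$ are top singular vectors of $W$ cut into blocks. This gives

$$P(|\|W\|-E\|W\||\ge t)\le Ce^{-ct^2/R^2}.\tag{2.1}$$

**Lemma 2.1.** Let $\sigma_1^2=\|EWW^*\|$ and $\sigma_2^2=\|EW^*W\|$.

(a) The map $\eta$ preserves block diagonal matrices, and the infimum in (1.1) may be restricted to them.

(b) $\sigma\le L(W)\le\sigma_1+\sigma_2\le2\sigma$. If $EWW^*$ and $EW^*W$ are multiples of the identity, then $L(W)=\sigma_1+\sigma_2$.

(c) $|L(W)-L(W')|\le2\sigma(W-W')$.

**Proof.** (a) For $Z=\operatorname{diag}(Z_j)$, independence gives $\eta(Z)=\operatorname{diag}(\sum_jEH_{ij}Z_jH_{ji})$. For general $Z$ with block diagonal part $Z_0$, the block diagonal part of $\eta(Z)$ is $\eta(Z_0)$, and that of $Z^{-1}$ dominates $Z_0^{-1}$.

(b) Assume $W\ne0$. The restriction of $T$ to the vacuum level has norm $\sigma$, which gives the lower bound. For the upper bound take $Z=\operatorname{diag}(I/\sigma_2,I/\sigma_1)$. For the last assertion, let $z_1,z_2$ be the least eigenvalues of the row and column parts of a block diagonal $Z$. The norm in (1.1) is at least the average of $z_1^{-1}+\sigma_1^2z_2$ and $z_2^{-1}+\sigma_2^2z_1$, and hence at least $\sigma_1+\sigma_2$.

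(c) With a common family $(\xi_l)$, the operator $T$ is real linear in $W$. Now use (A) and the upper bound in (b). ∎

Let $P_j$ be the projection onto level $j$ of the Fock space, and regard $M_k=P_0T^{2k}P_0$ as a $D\times D$ matrix. Splitting at the first return to level zero gives

$$M_0=I,\qquad M_{k+1}=\sum_{i+j=k}\eta(M_i)M_j.\tag{2.2}$$

In particular, $M_k$ is block diagonal. The following inequality of Haagerup type has no dimensional factor.

**Lemma 2.2.** For $k\ge1$, $\ \|M_k\|\le L(W)^{2k}\le(k+1)^4\|M_k\|$.

**Proof.** The first inequality follows from (A). Put $\mu_k=\|T^kP_0\|=\|M_k\|^{1/2}$. Hölder's inequality for spectral measures gives $\mu_i\le\mu_k^{i/k}$ for $i\le k$. The compression $T_j$ of $T$ to the levels $\ge j$ is a copy of $T\otimes I$, so $\|T_j^iP_j\|=\mu_i$.

Expand $T^k$ according to the lowest level $j$ visited and the first time $t$ at which it is reached:

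$$T^k=\sum_jT_j^kP_j+\sum_{t=1}^k\sum_jT_j^{k-t}P_j\,T\,P_{j+1}T_{j+1}^{t-1}.$$

Each term has norm at most $\mu_k$, since $\mu_{k-t}\mu_1\mu_{t-1}\le\mu_k$, and acts within the levels $j,\dots,j+k$. For fixed $t$ and a fixed residue of $j$ modulo $k+1$, the terms therefore act on orthogonal subspaces. Hence $\|T\|^k\le(k+1)^2\mu_k$. ∎

**Lemma 2.3.** Let $g(a,b)$ be a polynomial of total degree at most $q/2$, with $|g|\le B$ on $[0,\delta]^2$. Write $g(\zeta,-\zeta)=\sum_mg_m\zeta^m$. Then

$$|g_m|\le B\Big(\frac{eq}{m\sqrt\delta}\Big)^{2m},\qquad m\ge1.$$

**Proof.** By Bernstein's growth inequality, a polynomial $h$ of degree at most $q$ that is bounded by $1$ on $[-1,1]$ satisfies $|h(x)|\le(|x|+\sqrt{1+|x|^2})^q\le e^{q|x|}$ on $\mathbb C$. Apply this in each variable to $g(\delta x^2,\delta z^2)$. We obtain $|g(\zeta,-\zeta)|\le B\exp(2q\sqrt{|\zeta|/\delta})$. Now use Cauchy's estimate on the circle $|\zeta|=\delta m^2/q^2$. ∎

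Write $\|h\|_K=\max_{[-K,K]}|h|$.

**Lemma 2.4.** Let $K,L>0$, let $\gamma$ be a positive integer, and let $\nu$ be a linear functional on complex polynomials. Suppose that $|\nu(h)|\le q^\gamma\|h\|_K$ whenever $q\ge1$ and $\deg h\le q$, and that $\limsup_q|\nu(t^q)|^{1/q}\le L$. Then for every $q\ge1$,

$$|\nu(t^q)|\le9\sqrt q\,L^q\{12(Kq/L+\gamma+1)\}^\gamma.$$

**Proof.** The entire function $f(z)=\sum_j\nu(t^j)z^j/j!$ has exponential type at most $L$. For real $x$ put $J=\lceil e^2K|x|+2\gamma+1\rceil$. For $j>J$ we have $(K|x|)^j/j!\le e^{-j}$. So the Taylor polynomial of $t\mapsto e^{ixt}$ of degree $J$ is bounded by $2$ on $[-K,K]$. Since $j^\gamma e^{-j/2}$ decreases for $j\ge2\gamma$,

$$|f(ix)|\le2J^\gamma+\sum_{j>J}j^\gamma e^{-j}\le3J^\gamma\le3\cdot12^\gamma|iKx+\gamma+1|^\gamma.$$

For $\epsilon>0$, consider $f(z)e^{-(L+\epsilon)z}(Kz+\gamma+1)^{-\gamma}$ on $\operatorname{Re}z\ge0$. It has exponential type, is bounded on the positive axis, and is bounded by $3\cdot12^\gamma$ on the imaginary axis. The Phragmén–Lindelöf principle, applied first in each quadrant and then in the half-plane, bounds it by $3\cdot12^\gamma$ throughout. Treat the left half-plane in the same way and let $\epsilon\to0$. This gives

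$$|f(z)|\le3\{12(K|z|+\gamma+1)\}^\gamma e^{L|z|}.$$

Cauchy's estimate on $|z|=q/L$ and the bound $q!\le e\sqrt q(q/e)^q$ finish the proof. ∎

The next two lemmas remove the large blocks. Truncation at $\delta\sqrt n$, as in the scalar proof, would leave blocks too large for Theorem 4.1. We have to truncate at a level that may grow arbitrarily slowly.

**Lemma 2.5.** Let $0<\rho\le1$ and $\log d\le N$. Let $(A_{ij},Y_{ij})$, $i\le p$, $j\le n$, be independent pairs, where $A_{ij}$ is Bernoulli with mean $\rho$ and $Y_{ij}$ is a centered $d\times d$ matrix with $\|Y_{ij}\|\le A_{ij}$. Then, with probability at least $1-CN^{-3}$,

$$\|Y\|\le C\log(e/\rho)\big(\sqrt{\rho N}+\sqrt{\log N}\big).$$

**Proof.** Let $\theta=C_1(\sqrt{\rho N}+\sqrt{\log N})$ with $C_1\ge1$ large. Let $\varepsilon$ be an independent array of signs, and let $\circ$ denote the entrywise product. By (C) and Markov's inequality, outside an event of probability $3N^{-3}$,

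$$\|A-EA\|\le\theta,\qquad P_\varepsilon(\|A\circ\varepsilon\|\le\theta)\ge1/2.$$

Fix such an $A$. We first show that, for real matrices $B$,

$$|B_{ij}|\le A_{ij},\quad\sum B_{ij}^2\le N\quad\Longrightarrow\quad\|B\|\le C\theta\log(e/\rho).\tag{2.3}$$

The argument is a variant of the light and heavy pairs of Friedman, Kahn and Szemerédi (1989).

Let $\alpha,\beta$ be nonnegative unit vectors. Say that a coordinate has level $k$ if it lies in $(2^{-k-1},2^{-k}]$, and let $G_l$ be the set of pairs $(i,j)$ whose levels add up to $l$. On $G_l$ we have $2^{-l-2}<\alpha_i\beta_j\le2^{-l}$. Put

$$X_l=\sum_{G_l}A_{ij}\alpha_i\beta_j,\qquad m_l=\sum_{G_l}\alpha_i^2\beta_j^2.$$

Then $\sum_lm_l=1$ and $\sum_{G_l}\alpha_i\beta_j\le2^{l+2}m_l$. The set $G_l$ is a union of rectangles with disjoint rows and disjoint columns, so $|\sum_{G_l}(A_{ij}-\rho)\alpha_i\beta_j|\le\theta$ by Cauchy–Schwarz. Therefore

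$$X_l\le\min(\theta,2^{l+2})+\rho2^{l+2}m_l.$$

Let $\tau=\sqrt{\rho/N}$. For $t\ge0$ we have $|B_{ij}|t\le\tau B_{ij}^2+A_{ij}\min(t,t^2/\tau)$. Hence

$$\sum|B_{ij}|\alpha_i\beta_j\le\tau N+\frac{4\rho}\tau+\sum_l\min(1,2^{-l}/\tau)\min(\theta,2^{l+2}).$$

The first two terms total at most $5\theta$. In the sum, the ranges $2^{l+2}\le\theta$ and $2^{-l}\le\tau$ each contribute at most $2\theta$. Since $\tau\theta\ge\rho$, at most $3+\log_2(1/\rho)$ terms remain, each at most $\theta$. This proves (2.3).

Let $\Delta$ be the Euclidean distance from $\varepsilon$ to the convex hull of the sign arrays $\varepsilon'$ with $\|A\circ\varepsilon'\|\le\theta$. The difference between $\varepsilon$ and its nearest point in the hull has entries bounded by $2$. So (2.3), after rescaling, gives

$$\|A\circ\varepsilon\|\le C\theta\log(e/\rho)(1+\Delta/\sqrt N).$$

By (D), $(E\Delta^{2N})^{1/(2N)}\le C\sqrt N$.

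Given $A$, the $Y_{ij}$ are independent and centered. Symmetrize, expand the trace, and bound each product of blocks by the product of the corresponding $A_{ij}$. This yields

$$E[\operatorname{Tr}(YY^*)^N\mid A]\le4^Nd\,E_\varepsilon\operatorname{Tr}\big((A\circ\varepsilon)(A\circ\varepsilon)^*\big)^N\le Nd\{C\theta\log(e/\rho)\}^{2N}.$$

Markov's inequality gives the assertion, because $Nde^{-2N}\le Ne^{-N}$. ∎

**Lemma 2.6. (Truncation and Centering Lemma)** Assume $p=O(n)$, (C2), (C3) and $R_n\to\infty$. Let $z_{ij}=w_{ij}1\{\|w_{ij}\|>R_n\}$ and $W_n''=(z_{ij}-Ez_{ij})$. Then $\sigma(W_n'')=o(\sqrt n)$, and $\|W_n''\|/\sqrt n\to0$ a.s. If $EF_{11}^4<\infty$ is weakened to $t^4P(F_{11}>t)\to0$, the same holds with convergence in probability.

**Proof.** Constants here may depend on the law of $F_{11}$ and on $\sup p/n$. We have $\|z_{ij}\|\le F_{ij}1\{F_{ij}>R_n\}$, so

$$\sigma(W_n'')^2\le N\,EF_{11}^21\{F_{11}>R_n\}=o(n).$$

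After enlarging the probability space, write $F_{ij}=Q(U_{ij})$, where $Q$ is nonincreasing, the $U_{ij}$ are iid uniform on $(0,1)$, and the pairs $(w_{ij},U_{ij})$ are independent. Either moment assumption gives $Q(u)\le Cu^{-1/4}$.

Omitting the indices $i,j$, put $c_l=E[z\mid U\le2^{-l}]$ and

$$Y^{(l)}=z1\{2^{-l-1}<U\le2^{-l}\}+c_{l+1}1\{U\le2^{-l-1}\}-c_l1\{U\le2^{-l}\}.$$

With $l_*=\lceil1.8\log_2N\rceil$, telescoping gives

$$z-Ez=\sum_{0\le l<l_*}Y^{(l)}+(z-c_{l_*})1\{U\le2^{-l_*}\}.\tag{2.4}$$

Each $Y^{(l)}$ is centered, and $\|Y^{(l)}\|\le r_{l,n}1\{U\le2^{-l}\}$ for numbers $r_{l,n}\le C2^{l/4}$ that do not depend on $i,j$. For fixed $l$ we may take $r_{l,n}\to0$. Indeed, $z$ eventually vanishes on $\{U>2^{-l-1}\}$, and $\|c_l\|\le2^lEF_{11}1\{F_{11}>R_n\}$.

By Lemma 2.5, outside an event of probability $Cl_*N^{-3}$, the array formed by the sum in (2.4) has norm at most

$$C\sqrt N\sum_{l\ge0}(l+1)2^{-l/2}r_{l,n}+CN^{0.45}(\log N)^{3/2}.$$

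This is $o(\sqrt n)$ by dominated convergence, and the exceptional probabilities are summable in $n$.

It remains to treat the last term of (2.4). For $2^m\le n<2^{m+1}$, all indices are at most $C2^m$. The probability that some row or column of this square contains two values $U_{ij}\le2^{-1.8m}$ is $O(2^{-0.6m})$. So almost surely, for large $n$, the last term has at most one nonzero block in each row and column. Its norm is then at most $\max F_{ij}+CN^{0.45}$.

The maximum is $o(\sqrt n)$ a.s., because $\sum_m4^mP(F_{11}>\epsilon2^{m/2})<\infty$ for every $\epsilon>0$, as in Yin, Bai and Krishnaiah (1984). Under the weaker assumption it is $o(\sqrt n)$ in probability, by a union bound. ∎

## 3. SOME RESULTS ON WALKS IN GRAPHS

In this section $\sigma(W)=1$ and $\|w_{ij}\|\le R$. We fix $o\in V$ and a unit vector $\xi\in\mathbb C^d$.

A *canonical walk* of length $2k$ is a sequence $\Gamma=(x_0,\dots,x_{2k})$ of positive integers such that $x_0=x_{2k}=1$, $x_t\ne x_{t-1}$ and $x_t\le1+\max_{i<t}x_i$. Step $t$ uses the undirected edge $e_t=\{x_{t-1},x_t\}$. The walk is *admissible* if each of its edges is used at least twice. The number $s=s(\Gamma)$ of its vertices is then at most $k+1$.

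**Lemma 3.1.** There are at most $C^kk^{k+1-s}$ admissible walks of length $2k$ with $s$ vertices.

**Proof.** We use the comparison idea of Bandeira and van Handel (2016). Let $\Xi$ be a symmetric matrix of order $2k+2$ with zero diagonal and independent entries above it, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These entries are centered, and all their moments of order at least two are at least one. So all terms in the expansion of $E\operatorname{Tr}\Xi^{2k}$ are nonnegative, and each walk being counted contributes at least $(k+1)^s$.

The standard net bound $P(\|\Xi\|>C(\sqrt k+t))\le Ce^{-t^2}$ gives $E\operatorname{Tr}\Xi^{2k}\le(2k+2)(Ck)^k$. Comparing the two estimates proves the lemma. ∎

Attach to each edge $e$ of $\Gamma$ an independent copy $H^{(e)}$ of $H$. For a labeling $\tau:\{1,\dots,s\}\to V$ with $\tau(1)=o$, put

$$m(\Gamma,\tau)=E\,H^{(e_1)}_{\tau(x_0)\tau(x_1)}\cdots H^{(e_{2k})}_{\tau(x_{2k-1})\tau(x_{2k})}.$$

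For a permutation $\pi$ of $\{1,\dots,s\}$, let $r(\pi)$ be its number of cycles. Let $S(\Gamma,\pi)$ be the sum of $m(\Gamma,\tau)$ over the labelings that are constant on each cycle.

**Lemma 3.2.** If $\Gamma$ is admissible, then $\|S(\Gamma,\pi)\|\le R^{2(k+1-r(\pi))}$.

**Proof.** We extend the row and column factorization of Buchholz (2001). The variables being summed or integrated are the copies $H^{(e)}$ and the labels of the cycles not containing $1$. Call such a cycle *open at time $t$* if it is visited at some time $\le t$ and at some time $\ge t$. Call an edge open at time $t$ if it is used at some step $\le t$ and at some step $>t$.

Let $\mathcal H_t$ be the $L^2$ space of $\mathbb C^d$-valued functions of the open variables, with counting measure on labels. Then $\mathcal H_0=\mathcal H_{2k}=\mathbb C^d$. Define $B_t:\mathcal H_t\to\mathcal H_{t-1}$ by multiplying by $H^{(e_t)}_{\tau(x_{t-1})\tau(x_t)}$ and then summing or integrating out the variables that are open at $t$ but not at $t-1$. By admissibility, every variable in this factor is open at $t-1$ or at $t$. Thus $B_t$ is well defined, and $S(\Gamma,\pi)=B_1\cdots B_{2k}$.

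Suppose that step $t$ enters a cycle not containing $1$ for the first time. Then $e_t$ is used for the first time and will be used again, so no variable closes at this step. With the other variables fixed, $B_t$ has the form $f\mapsto\sum_jE\,H_{ij}f(j,H)$. Its norm is therefore at most

$$\max_i\Big\|\sum_jEH_{ij}H_{ij}^*\Big\|^{1/2}=1.$$

At the last exit from such a cycle, $B_t$ is the adjoint of an operator of this form. These first entries and last exits are $2(r(\pi)-1)$ distinct steps.

At every other step no label opens or closes. There $B_t$ is a multiplication of norm at most $R$, possibly composed with an expectation or with an isometric inclusion. Multiplying the bounds proves the lemma. ∎

For complex $a,b$, define a linear functional $\varphi_{a,b}$ on polynomials as follows. It takes the value $1$ at the constant $1$, it vanishes on odd powers, and

$$\varphi_{a,b}(t^{2k})=\sum_\Gamma\sum_\pi a^{k+1-s}\,b^{s-r(\pi)}\langle\xi,S(\Gamma,\pi)\xi\rangle,\tag{3.1}$$

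where $\Gamma$ runs over the admissible walks of length $2k$. The identity $\sum_\pi b^{s-r(\pi)}=\prod_{0\le l<s}(1+lb)$, applied to each fiber of $\tau$, gives the equivalent form

$$\varphi_{a,b}(t^{2k})=\sum_\Gamma a^{k+1-s}\sum_\tau\langle\xi,m(\Gamma,\tau)\xi\rangle\prod_{i\in V}\ \prod_{0\le l<|\tau^{-1}(i)|}(1+lb).\tag{3.2}$$

For $a,b>0$ we construct a *replicated matrix* $\widetilde H$. Let $g_i$, $i\in V$, be independent Gamma variables with mean $1$ and variance $b$. Given these, let $n_i$ be independent Poisson variables with means $g_i/a$. Replace each $i\in V$ by $n_i$ copies. Between each copy of a row index $i$ and each copy of a column index $j$, place an independent copy of $\sqrt a\,w_{ij}$. This gives an array $\widetilde W$, and $\widetilde H$ is formed from it as in (1.1).

**Lemma 3.3. (Replication Lemma)**

(a) $\varphi_{a,b}(t^{2k})$ is a polynomial in $(a,b)$ of total degree at most $k$, and

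$$|\varphi_{a,b}(t^{2k})|\le C^k\{1+kR^2\max(|a|,|b|)\}^k.$$

(b) $\varphi_{1,-1}(t^{2k})=\langle\xi,E(H^{2k})_{oo}\xi\rangle$ and $\varphi_{0,0}(t^{2k})=\langle\xi,(M_k)_{oo}\xi\rangle$.

(c) For $a,b>0$, $\varphi_{a,b}$ is integration against the probability measure on $\mathbb R$ given by

$$\varphi_{a,b}(h)=a\,E\sum_{\alpha\text{ a copy of }o}\langle\xi,h(\widetilde H)_{\alpha\alpha}\xi\rangle.$$

**Proof.** (a) The degree is read from (3.1). By Lemma 3.2, a walk with $s$ vertices contributes at most

$$(|a|R^2)^{k+1-s}\sum_\pi(|b|R^2)^{s-r(\pi)}\le(|a|R^2)^{k+1-s}(1+k|b|R^2)^{s-1}.$$

Sum over the walks using Lemma 3.1.

(b) At $(1,-1)$, the last product in (3.2) is the indicator that $\tau$ is injective. What remains is the usual expansion of $E(H^{2k})_{oo}$.

At $(0,0)$, only $s=k+1$ remains, and every labeling has weight one. These walks traverse each edge of a tree once in each direction. Splitting at the first return to the root gives the recursion (2.2).

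(c) The factorial moments of the counts are

$$E\,n_i(n_i-1)\cdots(n_i-r+1)=a^{-r}Eg_i^r=a^{-r}\prod_{0\le l<r}(1+lb).$$

Hence the expected number of closed walks among the copies with shape $\Gamma$ and labels $\tau$ is $a^{-s}$ times the last product in (3.2). Each has expected weight $a^km(\Gamma,\tau)$, which is zero unless $\Gamma$ is admissible. This gives (3.2). Odd moments vanish because the graph is bipartite, and the total mass is $aEn_o=1$. ∎

## 4. LIMIT OF THE LARGEST EIGENVALUE

We first treat bounded blocks.

**Theorem 4.1.** Let $W$ be a $p\times n$ array of independent centered $d\times d$ blocks with $\|w_{ij}\|\le R$. Let $\sigma=\sigma(W)$ and $D=(p+n)d$. Then, with an absolute constant $C$,

$$-C\sigma^{3/4}R^{1/4}\le E\|W\|-L(W)\le C\big\{(\sigma R^2\log D)^{1/3}+R\sqrt{\log D}\big\}.$$

**Proof.** By scaling, assume $\sigma=1$. Then $L=L(W)\in[1,2]$. Fix $o$ and $\xi$, and define linear functionals $\nu_m$ by

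$$\varphi_{\zeta,-\zeta}(h)=\sum_{m\ge0}\nu_m(h)\zeta^m.$$

If $\deg h\le q$, only the terms with $m\le q/2$ occur.

*Step 1. A bound that is uniform in $W$.* By Lemma 3.3(a), there is an absolute constant $K\ge2$ such that

$$\varphi_{a,b}(t^{2q})\le(K/2)^{2q}\qquad\text{for }0<a,b\le1/(qR^2).\tag{4.1}$$

Let $\deg h\le q$. Chebyshev's growth inequality for polynomials gives $|h(t)|\le\{1+(2|t|/K)^q\}\|h\|_K$ on $\mathbb R$. Since $\varphi_{a,b}$ is a probability measure, (4.1) and Cauchy–Schwarz give $|\varphi_{a,b}(h)|\le2\|h\|_K$. By continuity this holds on the closed square $[0,1/(qR^2)]^2$. Lemma 2.3 now yields

$$|\nu_m(h)|\le2(eR/m)^{2m}q^{3m}\|h\|_K,\qquad m\ge1.\tag{4.2}$$

*Step 2. The exponential growth rate.* We claim that for each $m\ge1$,

$$\limsup_{q\to\infty}|\nu_m(t^q)|^{1/q}\le L.\tag{4.3}$$

In this step $p,n,d$, the law of $W$ and a number $\epsilon\in(0,1)$ are fixed, and constants may depend on them. None of these constants appears in (4.3).

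Let $0<a,b\le\delta$. Chernoff's bounds for the Gamma and Poisson laws show that $\max_ian_i\le1+\epsilon$ outside an event of probability $2Ne^{-c/\delta}$. Condition on counts with this property. Then $\widetilde H$ has dimension at most $2D/a$, its blocks are bounded by $R\sqrt a$, and $\sigma(\widetilde W)^2\le2$. In (1.1), assign the same block $Z_i$ to every copy of $i$. With Lemma 2.1(a), this shows that $L(\widetilde W)\le(1+\epsilon)L$.

Apply (B) to $\widetilde W$ with $t=a^{-1/8}$. All its error terms tend to zero with $a$. So, with $L_\epsilon=(1+\epsilon)L+\epsilon$, we have for every $A>0$

$$\sup_{0<a,b\le\delta}P(\|\widetilde H\|>L_\epsilon)=O(\delta^A)\qquad(\delta\to0).$$

Since $E(an_o)^2=1+a+b$, Lemma 3.3(c) and Cauchy–Schwarz show that the $\varphi_{a,b}$-measure of $\{|t|>L_\epsilon\}$ is also $O(\delta^A)$ for every $A$.

Take $\delta=e^{-\epsilon q}$ with $q$ large, so that (4.1) applies. Another use of Cauchy–Schwarz gives

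$$|\varphi_{a,b}(t^q)|\le L_\epsilon^q+C_AK^qe^{-A\epsilon q}\qquad\text{on }[0,\delta]^2.$$

Choose $A\ge(\log K)/\epsilon$. Lemma 2.3 then bounds the left side of (4.3) by $L_\epsilon e^{m\epsilon}$. Letting $\epsilon\to0$ proves (4.3).

*Step 3. Comparison of moments.* Constants are absolute again. By (4.2) and (4.3), Lemma 2.4 applies to $\nu_m/\{2(eR/m)^{2m}\}$ with $\gamma=3m$. For $1\le m\le q/2$ it gives

$$|\nu_m(t^q)|\le C\sqrt q\,L^q\Big(\frac{CRq^{3/2}}{2m}\Big)^{2m}\le C\sqrt q\,L^q\frac{(CRq^{3/2})^{2m}}{(2m)!}.$$

Take $q=2k$ and sum over $m\ge1$. By Lemma 3.3(b), for every $k\ge1$ and $o\in V$,

$$\|E(H^{2k})_{oo}-(M_k)_{oo}\|\le C\sqrt k\,L^{2k}\{\cosh(CRk^{3/2})-1\}.\tag{4.4}$$

*Step 4. The upper bound.* Put $\kappa=R^2\log D$. If $\kappa>1$, use Lemma 3.3(a),(b) with $k=\lceil\log D\rceil$:

$$E\|W\|\le(E\operatorname{Tr}H^{2k})^{1/(2k)}\le C(1+kR^2)^{1/2}\le C\sqrt\kappa.$$

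If $\kappa\le1$, take $k=\lceil\kappa^{-1/3}\log D\rceil$. Since $1=\sigma^2\le NR^2$, we have $k\le CD$. By (4.4) and Lemma 2.2,

$$E\|W\|\le L\exp\Big\{\frac{\log(CD\sqrt k)}{2k}+CR\sqrt k\Big\}\le L+C\kappa^{1/3}.$$

*Step 5. The lower bound.* Since $L\le2$, we may assume that $R$ is smaller than a suitable absolute constant. Take $k=\lfloor cR^{-4/15}\rfloor\ge1$. If $c$ is small, the right side of (4.4) is at most

$$CR^2k^{7/2}L^{2k}\le\tfrac12(k+1)^{-4}L^{2k}.$$

Choose $o$ with $\|(M_k)_{oo}\|=\|M_k\|$. Lemma 2.2 gives $E\|W\|^{2k}\ge\frac12(k+1)^{-4}L^{2k}$. By (2.1),

$$E\|W\|\ge(E\|W\|^{2k})^{1/(2k)}-CR\sqrt k\ge L-\frac{C\log(k+1)}k-CR\sqrt k\ge L-CR^{1/4}.\qquad∎$$

We do not claim that the exponents $1/3$ and $1/4$ are optimal. The main result now follows.

**Theorem 4.2.** Let $W_n$ be $p\times n$ arrays of $d_n\times d_n$ blocks, with $p=O(n)$, satisfying (C1)–(C3). Then

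$$\lambda_{\max}(W_nW_n^*/n)-L(W_n)^2/n\longrightarrow0\quad\text{a.s.}$$

If in addition $EW_nW_n^*=nI$, $EW_n^*W_n=pI$ and $p/n\to y$, then

$$\lambda_{\max}(W_nW_n^*/n)\longrightarrow(1+\sqrt y)^2\quad\text{a.s.}$$

Both conclusions hold in probability if the condition $EF_{11}^4<\infty$ in (C2) is replaced by $t^4P(F_{11}>t)\to0$.

**Proof.** We may increase $R_n$ so that $R_n\to\infty$ while (C3) still holds. Let $W_n''$ be as in Lemma 2.6, and put $W_n'=W_n-W_n''$. The blocks of $W_n'$ are independent, centered and bounded by $2R_n$, and $\sigma(W_n')=O(\sqrt n)$.

Theorem 4.1 and (C3) give $E\|W_n'\|-L(W_n')=o(\sqrt n)$. Since $R_n^2=o(n/\log n)$, (2.1) and the Borel–Cantelli lemma give $\|W_n'\|-E\|W_n'\|=o(\sqrt n)$ a.s. By Lemma 2.1(c),

$$\big|\|W_n\|-L(W_n)\big|\le\big|\|W_n'\|-L(W_n')\big|+\|W_n''\|+2\sigma(W_n'').$$

By Lemma 2.6, the right side is $o(\sqrt n)$ in the required sense. Since $L(W_n)=O(\sqrt n)$, the first assertion follows. In the second, $L(W_n)=\sqrt n+\sqrt p$ by Lemma 2.1(b). ∎

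**Remark 1.** Suppose that the blocks are iid copies of $w$. The function minimized in (1.1) is convex and invariant under permutations of the rows and of the columns. Hence

$$\frac{L(W)}{\sqrt n}=\inf_{Z_1,Z_2>0}\max\Big\{\|Z_1^{-1}+E\,wZ_2w^*\|,\ \big\|Z_2^{-1}+\tfrac pnE\,w^*Z_1w\big\|\Big\},$$

where $Z_1,Z_2$ are $d\times d$ matrices.

**Remark 2.** Diagonal blocks give a uniform version of the scalar theorem. Let $x_{ij}$ be an infinite iid array, and let $p/n\to y$. For each $n$, take $e^{o(n)}$ functions $f$ with $Ef(x_{11})=0$, $Ef(x_{11})^2=1$ and $|f|\le F$, where $F$ is fixed and $EF(x_{11})^4<\infty$. Form the sample covariance matrix of $(f(x_{ij}))$ for each $f$. The maximum of all their largest eigenvalues tends to $(1+\sqrt y)^2$ a.s.

The fourth moment in (C2) is needed already for $d_n=1$, by Bai, Silverstein and Yin (1988). We finish with the necessity of (C3).

**Theorem 4.3.** Let $p/n\to y\in(0,\infty)$, $d_n\to\infty$ and $R_n\ge1$, and suppose that (C3) fails. Then there are arrays $W_n$ of iid blocks, satisfying (C1) and (C2) with $F_{ij}=2$, such that

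$$\limsup_n\{\lambda_{\max}(W_nW_n^*/n)-L(W_n)^2/n\}>0\quad\text{a.s.}$$

**Proof.** Choose $\gamma\in(0,5y]$ and a subsequence along which $R_n^2\log(nd_n)\ge\gamma n$. Off this subsequence take $W_n=0$. Put

$$\delta^2=\frac\gamma{5y},\qquad\rho^2=\max\Big\{4,\frac{\gamma n}{\log(nd_n)}\Big\},$$

so that $\rho\le\max(R_n,2)$. Fix an integer $k$ with $\sqrt y+k^{-1/2}<\sqrt{(1+\delta)y}$.

Consider the $k\times k$ matrix whose first column is $\rho B\varepsilon/\sqrt k$ and whose other columns vanish. Here $\varepsilon$ is a vector of independent signs, and $B$ is an independent Bernoulli variable with mean $\rho^{-2}$. Let $w$ be the direct sum of $\lfloor d_n/k\rfloor$ independent copies of this matrix, padded with zeros. Then $Ew=0$, $\|w\|\le\rho$, $\|Eww^*\|\le1/k$ and $\|Ew^*w\|\le1$. So (C1) and (C2) hold, and Lemma 2.1(b) gives

$$L(W_n)\le\sqrt p+\sqrt{n/k}.$$

The matrix $W_n$ has $n\lfloor d_n/k\rfloor$ independent scalar columns whose squared lengths are distributed as $\rho^2\operatorname{Bin}(p,\rho^{-2})$. The binomial mean $\mu=p/\rho^2$ tends to infinity, and $\mu\le p\log(nd_n)/(\gamma n)$. Apply Stirling's formula at the point $\lceil(1+\delta)\mu\rceil$, and bound the relative entropy by the chi-square distance. For large $n$ this gives

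$$P\{\operatorname{Bin}(p,\rho^{-2})\ge(1+\delta)\mu\}\ge c\mu^{-1/2}e^{-(4/3+o(1))\delta^2\mu}\ge e^{-2\delta^2\mu}\ge(nd_n)^{-1/2}.$$

The probability that none of these columns has squared length at least $(1+\delta)p$ is therefore at most $\exp\{-\sqrt{nd_n}/(2k)\}$, which is summable. Almost surely, $\|W_n\|^2\ge(1+\delta)p$ for all large $n$ in the subsequence. The choice of $k$ completes the proof. ∎
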